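# Crowdsourcing label quality: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Majority voting is the standard way to combine labels collected from a crowd. Wang and Zhou proved an explicit exponential bound on its error when worker quality is uniformly distributed above an accuracy threshold. We prove their bound, with the same exponents and a prefactor four times smaller, by pairing opposite voting patterns and removing a triangle from a square. The proof evaluates no integral and quotes no concentration inequality. We also show that their companion bound for truncated Gaussian worker quality is false as printed, and we prove a replacement with the optimal exponent.

**Keywords** crowdsourcing, majority voting, label quality, error exponent, truncated Gaussian distribution

## 1 Introduction

A label bought from a single crowd worker is often wrong, so a task is usually sent to several workers and the most frequent answer is kept. Since every answer has a price, one wants to know how quickly the error falls as workers are added.

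Wang and Zhou [1] studied this question for two kinds of crowd. In the first, the sensitivity and specificity of a worker are uniformly distributed subject to a lower bound on accuracy. Their exponential bound for this crowd [1, Theorem 1] is what we call the main theorem. In the second, the two qualities have Gaussian densities truncated to $[0,1]$. We treat both.

### 1.1 Prior work

Class-dependent error rates for workers go back to Dawid and Skene [2], and the two-coin formulation is that of Raykar et al. [3]. Karger et al. [4] gave a lower bound on the error of majority voting with random workers. Li et al. [5] obtained finite-sample exponential upper bounds for linear voting rules, and Gao et al. [6] found the exact exponent of majority voting in the one-coin model. Shteingart et al. [7] gave a short proof of Condorcet's jury theorem without an exponential rate. Singer et al. [8] recently studied consistency under class imbalance.

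The only proof of the main theorem that we know is the original one. It normalizes a joint density and evaluates three integrals to find the two marginal densities, one of which is defined piecewise. It then evaluates three more integrals to find the means, and applies Hoeffding's inequality [9] to each class. A general voting bound can replace this last step, but the means must still be found.

### 1.2 Our focus and contributions

We replace both the integration and the concentration inequality. The two means come from one linear equation between centroids. The exponential decay comes from the fact that the smaller of two nonnegative numbers is at most their geometric mean. The whole proof has two short steps and uses no lemma.

Both tools are classical. The counting step is the Bhattacharyya bound for a repetition code, familiar from the amplification lemma for randomized algorithms [10, Section 10.2]. The rule for the centroid of a figure with a piece removed is due to Archimedes [11]. The lower bound in Appendix A is a standard estimate from the method of types [12, Chapter 11]. For the main theorem, our contribution is the observation that the first two tools suffice.

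The Gaussian bound [1, Theorem 2] cannot be proved as printed, because it is false. We prove a bound with the optimal exponent under the same hypotheses, and we estimate that exponent with one chain of elementary inequalities. We then give a counterexample to the printed bound, trace it to a lost factor $\sqrt2$, and prove the statement with this factor restored. We know of no earlier correction.

Section 2 fixes the model. Section 3 proves the upper bounds, Section 4 examines the printed Gaussian exponent, and Section 5 concludes.

## 2 Preliminaries

A task has a true label $y\in\{0,1\}$. A worker with *sensitivity* $\alpha$ and *specificity* $\beta$ answers correctly with probability $\alpha$ if $y=1$, and with probability $\beta$ if $y=0$. The task is given to $N\geqslant1$ workers, who are drawn independently from the crowd and answer independently given the task and its label. The proofs in [1] use the same independence. The inferred label $\widehat y$ is the majority answer, with ties settled by a fair coin.

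Given the task and its label, the $N$ answers are therefore independent. Each is correct with probability $p=\mathbb E(\alpha)$ if $y=1$, and $p=\mathbb E(\beta)$ if $y=0$. We put $q=1-p$ and call $m=p-q$ the *margin*, so that
$$4pq=1-m^2.$$
The margins of the two classes are $m_1=\mathbb E(2\alpha-1)$ and $m_0=\mathbb E(2\beta-1)$. We write $e_N(m)$ for the error probability of the majority when the margin is $m$.

## 3 Theoretical analysis on label quality

### 3.1 Uniform distribution with bounded workers

Let $0<P(y=1)\leqslant P(y=0)$. In the first model of [1], the accuracy $\alpha P(y=1)+\beta P(y=0)$ of every worker is at least $P(y=1)$. With $C=P(y=1)/P(y=0)\leqslant 1$, the admissible qualities form the region
$$D=\{(\alpha,\beta)\in[0,1]^2:\ C\alpha+\beta\geqslant C\}.$$

**Theorem 1.** If $(\alpha,\beta)$ is uniform on $D$, then for every $N\geqslant1$,
$$P(\widehat y\neq y)\leqslant\frac12\exp\left(-\frac{C^2N}{18(2-C)^2}\right)P(y=1)+\frac12\exp\left(-\frac{(3C-2C^2)^2N}{18(2-C)^2}\right)P(y=0).$$

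*Proof.* First consider any margin $m\geqslant0$. Pair each of the $2^N$ patterns of right and wrong answers with its opposite. Since $p\geqslant q$, the majority errs on the less likely pattern of a pair. (In a tied pair the two patterns are equally likely, and each gives an error half of the time.) Each pair thus contributes the smaller of two probabilities whose product is $(pq)^N$. Hence
$$e_N(m)\leqslant 2^{N-1}(pq)^{N/2}=\tfrac12(1-m^2)^{N/2}\leqslant\tfrac12\exp(-Nm^2/2).\tag{1}$$

Next, $D$ is the unit square minus the triangle with vertices $(0,0)$, $(1,0)$, $(0,C)$. This triangle has area $C/2$ and centroid $(1/3,C/3)$. The vector $(2\alpha-1,2\beta-1)$ averages to zero over the square, so
$$\Big(1-\frac C2\Big)(m_1,m_0)+\frac C2\Big(-\frac13,\ \frac{2C}3-1\Big)=(0,0).$$
This gives $m_1=\frac{C}{3(2-C)}$ and $m_0=\frac{3C-2C^2}{3(2-C)}$, both positive. Apply (1) to each class. ∎

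The bound of [1, Theorem 1] is the same expression with $2$ in place of each $\frac12$, so the main theorem follows in full. If ties are broken by any other rule, the contribution of each pair at most doubles, and the main theorem still follows.

### 3.2 Truncated Gaussian distribution with unbounded workers

In the second model of [1], worker quality depends on the task. For $\tau\in[0,1]$, let $G_\tau$ be the distribution on $[0,1]$ with density proportional to $\phi(t-\tau)$, where $\phi(t)=\exp(-t^2/2)$. On task $x_i$, the sensitivity has distribution $G_{\mu_i}$ and the specificity has distribution $G_{\nu_i}$.

Put $\tau_i=\mu_i$ if $y_i=1$, and $\tau_i=\nu_i$ if $y_i=0$. The margin on $(x_i,y_i)$ is then $m(\tau_i)$, where $m(\tau)$ denotes the mean of $2t-1$ under $G_\tau$.

**Theorem 2.** For $\frac12<\tau\leqslant1$,
$$\frac{2\tau-1}{13}\leqslant m(\tau)\leqslant\frac{2\tau-1}{11}.\tag{2}$$
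If $\mu_i,\nu_i>\frac12$, then for every $N\geqslant1$,
$$P(\widehat y_i\neq y_i)\leqslant\frac12\big(1-m(\tau_i)^2\big)^{N/2}\leqslant\frac12\exp\left(-\frac{2N(\tau_i-1/2)^2}{169}\right).\tag{3}$$

*Proof.* Write $\tau=\frac12+\theta$ and $t=\frac12+u$. The density of $u$ on $[-\frac12,\frac12]$ is proportional to $\phi(u)e^{\theta u}$. Pairing $u$ with $-u$ gives
$$\frac{m(\tau)}{2\theta}=\frac{\displaystyle\int_0^{1/2}u^2\,\phi(u)\frac{\sinh(\theta u)}{\theta u}\,\mathrm du}{\displaystyle\int_0^{1/2}\phi(u)\cosh(\theta u)\,\mathrm du}.\tag{4}$$
Comparing power series term by term, we have
$$1\leqslant\frac{\sinh z}{z}\leqslant\cosh z\leqslant e^{z^2/2}\qquad(z>0).\tag{5}$$
Since $\theta\leqslant1$ and $\phi(u)\geqslant1-u^2/2$, it follows that
$$1-\frac{u^2}2\leqslant\phi(u)\frac{\sinh(\theta u)}{\theta u}\leqslant\phi(u)\cosh(\theta u)\leqslant1.$$
The numerator in (4) therefore lies in $[\frac{37}{960},\frac1{24}]$ and the denominator in $[\frac{23}{48},\frac12]$. Their ratio lies in $[\frac{37}{480},\frac2{23}]\subset[\frac1{13},\frac1{11}]$, which proves (2). Now (3) follows from (1). ∎

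By Lemma 1 in Appendix A, the first bound in (3) is attained up to a factor of order $N$, so its exponent cannot be improved.

The other label-quality statements of [1] have the following counterparts.

**Corollary 1.** If $\mu_i,\nu_i<\frac12$, then
$$P(\widehat y_i=y_i)\leqslant\frac12\exp\left(-\frac{2N(\tau_i-1/2)^2}{169}\right).$$

*Proof.* Reversing every answer replaces $G_\tau$ by $G_{1-\tau}$ and exchanges success with failure. Apply Theorem 2. ∎

**Corollary 2.** For a random task and any $0<\xi\leqslant\frac12$,
$$P(\widehat y\neq y)\leqslant\frac12\exp\left(-\frac{2N\xi^2}{169}\right)+P\Big(\min(\mu_i,\nu_i)<\frac12+\xi\Big).$$

*Proof.* Use (3) on the tasks with $\min(\mu_i,\nu_i)\geqslant\frac12+\xi$, bound the error by $1$ on the others, and average. ∎

If all $\mu_i,\nu_i$ are at least some $\xi_0>\frac12$, the choice $\xi=\xi_0-\frac12$ removes the last term. Under the Tsybakov condition [1, Eq. (11)], namely $P(\min(\mu_i,\nu_i)\leqslant\frac12+\xi)\leqslant C_T\xi^\gamma$ for all $0<\xi\leqslant\frac12$, that term is at most $C_T\xi^\gamma$. These two cases replace Theorems 3 and 4 of [1].

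## 4 Correcting the Gaussian exponent

For $c>0$, define
$$\varphi_c(\tau)=\tau+c\big(\phi(\tau)-\phi(1-\tau)\big),\qquad B_c(\tau,N)=2\exp\big(-2N(\varphi_c(\tau)-1/2)^2\big).$$
Theorem 2 of [1] asserts that $e_N(m(\tau))\leqslant B_c(\tau,N)$ for all $\frac12<\tau\leqslant1$ and all $N$, with $c=0.827$. In [1, Eq. (5)], however, the substitution $X=\sqrt2\,Y$ omits the factor $\sqrt2$ in $\mathrm dX$. Restoring it changes the constant to $0.827\sqrt2$. The next result settles both versions.

**Theorem 3.** Let $\frac12<\tau\leqslant1$.

(a) If $c=0.827$, then $e_N(m(\tau))/B_c(\tau,N)\to\infty$ as $N\to\infty$.

(b) If $c=0.827\sqrt2$, then $e_N(m(\tau))\leqslant\frac14B_c(\tau,N)$ for every $N\geqslant1$.

*Proof.* Put $\theta=\tau-\frac12$, $m=m(\tau)$ and $\Delta=\phi(1-\tau)-\phi(\tau)$. By (5) and $e^{1/8}\geqslant\frac98$,
$$0<\Delta=2e^{-1/8}e^{-\theta^2/2}\sinh(\theta/2)\leqslant e^{-1/8}\theta\leqslant\tfrac89\theta.$$
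Consequently,
$$\varphi_c(\tau)-\tfrac12=\theta-c\Delta\geqslant\big(1-\tfrac89c\big)\theta.\tag{6}$$

(a) The right side of (6) exceeds $\theta/4$. By (2), $m\leqslant2\theta/11\leqslant1/11$, so
$$\ln(1-m^2)\geqslant-\frac{m^2}{1-m^2}\geqslant-\frac{\theta^2}{30}.$$
Together with Lemma 1, these estimates give
$$B_c(\tau,N)\leqslant2e^{-N\theta^2/8},\qquad e_N(m)\geqslant\frac{5}{11(N+1)}\,e^{-N\theta^2/60}.\tag{7}$$
The ratio therefore tends to infinity.

(b) By (1), it suffices to show that $|\varphi_c(\tau)-\frac12|\leqslant m/2$. Here $1.1695<c<1.17$, so (6) and (2) give
$$\varphi_c(\tau)-\tfrac12\geqslant-0.04\,\theta\geqslant-\theta/13\geqslant-m/2.$$
For the other direction, let $I(\tau)=\int_0^1\phi(t-\tau)\,\mathrm dt$. Since $\phi'(t)=-t\phi(t)$, the mean of $G_\tau$ is
$$\frac{1+m}{2}=\tau-\frac{\Delta}{I(\tau)}.$$
On $[\frac12,1]$ we have $I'(s)=\phi(s)-\phi(1-s)\leqslant0$. Using $e^{-z}\geqslant1-z+z^2/2-z^3/6$, we obtain
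$$I(\tau)\geqslant I(1)\geqslant1-\frac16+\frac1{40}-\frac1{336}>0.8553>\frac1c.$$
Hence $\varphi_c(\tau)=\tau-c\Delta\leqslant(1+m)/2$, as required. ∎

For a concrete counterexample, take $\mu_i=\nu_i=1$ and $N=479$, so that no tie can occur. By (7), the printed bound is below $10^{-6}$, while the true error exceeds $10^{-4}$.

The failure passes to three further statements of [1]:

- Its Corollary 1 fails by reflection, because $B_c(1-\tau,N)=B_c(\tau,N)$.
- Its Theorem 3 fails when $\mu_i=\nu_i=\xi_0$ for all tasks.
- Its Theorem 4 asserts the bound $B_c(\xi,N)+C_T\xi^\gamma$. This fails on taking $\mu_i=\nu_i=1$ for all tasks, $C_T=2$, $\gamma=1$, $N=479$ and $\xi\to0$.

Restoring the factor $\sqrt2$ repairs the statement of [1, Theorem 2], but it does not repair the original argument. That argument needs $\varphi_c(\tau)>\frac12$ for all $\tau>\frac12$, whereas the restored constant gives $\varphi_c'(\frac12)=1-ce^{-1/8}<0$. The lower estimate in (2) closes this gap.

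## 5 Conclusion

With independently drawn workers, the error of majority voting depends on the crowd only through one margin per class, and pairing opposite voting patterns turns each margin into an exponential bound. For the uniform crowd, the centroid of one triangle determines both margins, which proves the main theorem of Wang and Zhou with a smaller prefactor. For the truncated Gaussian crowd, their conclusion that the error decays exponentially is correct, but the printed rate is too large. The true rate is $-\frac12\ln(1-m(\tau)^2)$, with $m(\tau)$ between $(2\tau-1)/13$ and $(2\tau-1)/11$.

## Appendix A

The following lemma is used only for the optimality of the exponent and for Theorem 3(a).

**Lemma 1.** For $0\leqslant m<1$ and $N\geqslant1$,
$$e_N(m)\geqslant\frac{1-m}{2(N+1)}\,(1-m^2)^{N/2}.$$

*Proof.* The number of patterns with exactly $\lfloor N/2\rfloor$ right answers is the largest of the $N+1$ binomial coefficients, so it is at least $2^N/(N+1)$. If $N$ is even, each such pattern has probability $(pq)^{N/2}$ and gives an error with probability $\frac12\geqslant q$. If $N$ is odd, each has probability $(pq)^{N/2}\sqrt{q/p}\geqslant q(pq)^{N/2}$ and always gives an error. In both cases $e_N(m)\geqslant q(4pq)^{N/2}/(N+1)$, and $q=(1-m)/2$. ∎
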